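# Size and Continuity of Gaussian Processes with Signature Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the samples of a Gaussian process (GP) with signature covariance are on the paths of length at most $L$ in $\mathbb R^d$, $d\ge2$. For every choice of level variances, we find the expected supremum up to universal constants. The answer is a weighted $\ell^{4/3}$ norm over dyadic blocks of levels. Its finiteness is necessary and sufficient for the untruncated GP to have bounded, continuous samples. In particular, level $m$ alone has size $\sqrt d\,m^{1/4}L^m/m!$, and the standard signature kernel gives $\sqrt d\,e^L$ for $L\ge1$. Behind these results is a covering estimate: at fixed precision, the first $M$ rescaled levels of a signature have of order $d\sqrt M$ degrees of freedom.

## 1. Introduction

A prior for sequential data is a random function on a space of paths. Its covariance gives the size of this function at any one path. It says much less about the size at the worst path, since there are so many paths to choose from. For signature covariances the modeller picks one variance per level, and we ask how these variances determine the size and continuity of a sample. Three lines of work bear on this question.

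**Signature covariances.** Toth & Oberhauser (2020) built GPs from the kernels of Király & Oberhauser (2019). For truncation level $M$ and unit weights they obtained a log-covering bound of the form $C(d,L)\sqrt M/\varepsilon$, and deduced sample continuity; see also Tóth (2025). Lemercier et al. (2021) use the untruncated kernel as a covariance. Cass, Lyons & Xu (2021) study general level weights, under a summability condition that makes the kernel finite at every length. These results give neither the order of the supremum nor the weights at which continuity fails.

**Suprema of Gaussian series.** Continuity of random Fourier series is well understood (Marcus & Pisier, 1981). For a general GP, majorizing measures reduce the problem to the geometry of the index set (Talagrand, 2014), which then has to be worked out. For a signature level, the best estimates we know of come from comparison with straight lines and with rank-one tensors (Tomioka & Suzuki, 2014). At level $m$ they differ by a factor $\sqrt m$.

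**High signature levels.** Hambly & Lyons (2010) wrote level $m$ as an expectation over order statistics and found the limit of its rescaled norm for a fixed smooth path. Cass, Messadene & Turner (2021) extended this approach to inner products. Schell (2026) gives optimal rates for recovering a regular path from finitely many exact levels. Our question needs estimates at finite precision that are uniform over all paths, because the maximizing path changes with the level.

**Our contribution.** We prove (i) matching bounds on the expected supremum for arbitrary level variances, (ii) a necessary and sufficient condition for continuity, and (iii) covering bounds with the optimal dependence on dimension and truncation level. The main tool is a linearization of the level-$m$ kernel whose error is uniform in $m$, in $d$ and in the paths. All proofs are in the appendices.

## 2. Background and Notation

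Throughout, $d\ge2$. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$ for the norm of $H=L^2([0,1];\mathbb R^d)$.

**The signature GP.** Let $\mathcal X^L$ be the set of continuous paths $\mathbf x:[0,1]\to\mathbb R^d$ with $\mathbf x(0)=0$ and length $\|\mathbf x\|_{bv}\le L$. Level $m$ of the signature is
$$\Phi_m(\mathbf x)=\int_{t_1<\dots<t_m}d\mathbf x(t_1)\otimes\dots\otimes d\mathbf x(t_m).$$
Given $\sigma_m\ge0$ and independent standard Gaussian tensors $G_m\in(\mathbb R^d)^{\otimes m}$, put
$$f_{\mathbf x}=\sum_{m\ge1}\sigma_m\langle G_m,\Phi_m(\mathbf x)\rangle .\tag{1}$$
This is the isotropic GP of Toth & Oberhauser without its constant term. Its covariance is $k(\mathbf x,\mathbf y)=\sum_m\sigma_m^2\langle\Phi_m(\mathbf x),\Phi_m(\mathbf y)\rangle$. The largest standard deviation of level $m$ on $\mathcal X^L$ is attained on a straight line and equals
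$$a_m=\sigma_mL^m/m!.$$

**Paths as unit fields.** Let $U_1<\dots<U_m$ be the order statistics of $m$ independent uniform points in $[0,1]$. For $v\in H$, set $\Psi_0(v)=1$ and
$$\Psi_m(v)=m!\,\Phi_m\Big(\int_0^\cdot v\Big)=\mathbb E\,[v(U_1)\otimes\dots\otimes v(U_m)].\tag{2}$$
We call $v$ a *unit field* if $|v(t)|=1$ almost everywhere. Every path of length at most one has the signature of a unit field: append a segment and its reversal to reach length one, and parametrize by arclength.

Hence the sequences $(m!L^{-m}\Phi_m(\mathbf x))_m$ with $\mathbf x\in\mathcal X^L$ are exactly the sequences $(\Psi_m(v))_m$ with $v$ a unit field. Letting $v$ range over the unit ball of $H$ gives the same set. We may therefore study $\sum_ma_m\langle G_m,\Psi_m(v)\rangle$ on either index set. On both, $|\Psi_m(v)|\le1$.

**Legendre coefficients.** Let $P_n$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\hat v_n=\int vP_n$. For a sample of size $N$, define
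$$D_N(v)=\sum_{i=1}^N|\mathbb Ev(U_i)|^2,\qquad V_N(v)=\sum_{i=1}^N\mathbb E|v(U_i)-\mathbb Ev(U_i)|^2 .$$
The form $D_N/N$ is the quadratic form of the Bernstein–Durrmeyer operator of degree $N-1$. By Derriennic (1981), this operator has eigenfunctions $P_n$ with eigenvalues $\lambda_{N,n}=\prod_{r=1}^n\frac{N-r}{N+r}$. Thus
$$D_N(v)=N\sum_n\lambda_{N,n}|\hat v_n|^2,\qquad V_N(v)=N\|v\|^2-D_N(v).\tag{3}$$
For real $T\ge0$, the *energy* of $v$ is $\mathcal E_T(v)=\sum_n\min\{n(n+1),T\}|\hat v_n|^2$. As we check in Appendix A,
$$\tfrac12\mathcal E_N(v)\le V_N(v)\le\mathcal E_N(v).\tag{4}$$

## 3. From level variances to sample paths

Group the levels into blocks $B_j=\{m:2^j\le m<2^{j+1}\}$, $j\ge0$, and set
$$A_j=\Big(\sum_{m\in B_j}a_m^2\Big)^{1/2},\qquad b_j=2^{j/4}A_j,\qquad\|a\|_*=\Big(\sum_{j\ge0}b_j^{4/3}\Big)^{3/4}.\tag{5}$$

**Theorem 1.** *Suppose $\sigma_m=0$ for $m>M$. Then*
$$c\sqrt d\,\|a\|_*\le\mathbb E\sup_{\mathbf x\in\mathcal X^L}f_{\mathbf x}\le\mathbb E\sup_{\mathbf x\in\mathcal X^L}|f_{\mathbf x}|\le C\sqrt d\,\|a\|_* .\tag{6}$$
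*For every integer $l\ge\sqrt M$, the lower bound already holds on a finite set of piecewise linear paths with $l$ segments and strictly increasing first coordinate.*

Up to parametrization, these last paths are time-augmented sequences. So (6) also holds for time-augmented paths with variable time horizon, when $d$ and $L$ refer to the augmented path.

**Removing the truncation.** The covariance is finite on $\mathcal X^L$ exactly when $\sum a_m^2<\infty$. Continuity asks for more.

**Theorem 2.** *Suppose $\sum_ma_m^2<\infty$.*

1. *If $\|a\|_*<\infty$, then (1) converges uniformly on $\mathcal X^L$ almost surely, and (6) holds. The samples are bounded. They are uniformly continuous both for the supremum norm and for $d_k(\mathbf x,\mathbf y)=(\mathbb E|f_{\mathbf x}-f_{\mathbf y}|^2)^{1/2}$.*
2. *If $\|a\|_*=\infty$, then $f$ is almost surely unbounded on a fixed countable set of piecewise linear paths in $\mathcal X^L$.*

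**A single level.** Theorem 1 gives
$$\mathbb E\sup_{\mathbf x\in\mathcal X^L}\langle G_m,\Phi_m(\mathbf x)\rangle\asymp\sqrt d\;m^{1/4}\,\frac{L^m}{m!}.$$
Table 1 places this between two standard estimates, which follow from nets and Sudakov's inequality. The left column is a lower bound because straight lines are paths. The right column is an upper bound by (2). It concerns the rank-one tensors that Toth & Oberhauser use as inducing variables.

| | Vectors | Paths | Rank-one tensors |
|---|---|---|---|
| Index | one unit vector | a unit field | $m$ unit vectors |
| Feature $z$ | $u^{\otimes m}$ | $\Psi_m(v)$ | $u_1\otimes\dots\otimes u_m$ |
| $\mathbb E\sup\langle G_m,z\rangle$ | $\sqrt{d\log m}$ | $\sqrt d\,m^{1/4}$ | $\sqrt{dm\log m}$ |

*Table 1. Order of the expected supremum at level $m\ge2$.*

Sequences with $\lceil\sqrt m\rceil$ increments attain the full order. Sequences with $l$ increments give at most $C\sqrt{dl\log(2m)}$ (Appendix F), so this length is optimal up to a logarithm.

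**The standard kernel.** For $\sigma_m\equiv1$ and $L\ge1$ we obtain
$$\mathbb E\sup_{\mathbf x\in\mathcal X^L}|f_{\mathbf x}|\asymp\sqrt d\,e^L,$$
while the largest pointwise standard deviation has order $L^{-1/4}e^L$ (Appendix F).

**Critical variances.** If $a_m^2=m^{-3/2}\log^{-\beta}(m+1)$ for a fixed $\beta$, then $b_j$ has order $(j+1)^{-\beta/2}$. The samples are therefore bounded and continuous exactly when $\beta>3/2$. For $\beta=0$ and truncation at $M\ge2$, the expected supremum has order $\sqrt d\,(\log M)^{3/4}$.

## 4. Counting signatures

**Linearizing the kernel.** For unit fields $v,w$, put
$$Q_N(v,w)=\sum_{i=1}^N\big(1-\langle\mathbb Ev(U_i),\mathbb Ew(U_i)\rangle\big)=\tfrac12\big(V_N(v)+V_N(w)+D_N(v-w)\big).$$

**Proposition 1.** *There is a universal $C_0\ge1$ such that, for all $N$ and all unit fields $v,w$,*
$$\big|\langle\Psi_N(v),\Psi_N(w)\rangle-1+Q_N(v,w)\big|\le C_0\,Q_N(v,w)^2.$$
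*For $N\le1$ the left side vanishes.*

No smoothness is assumed. The eigenvalues $\lambda_{N,n}$ decay quickly beyond $n\approx\sqrt N$, so a piece of small energy is essentially described by $\sqrt N$ coefficients in $\mathbb R^d$. We cut a general path into such pieces. If there are many pieces, the rescaled level is close to zero. Otherwise the path has a short description.

**Covering numbers.** Write $\mathcal N(S,\rho,\varepsilon)$ for the least number of sets of $\rho$-diameter at most $\varepsilon$ that cover $S$.

**Theorem 3.** *Let $\rho(\mathbf x,\mathbf y)=\max_{m\le M}m!L^{-m}|\Phi_m(\mathbf x)-\Phi_m(\mathbf y)|$. For $0<\varepsilon\le1$,*
$$\log\mathcal N(\mathcal X^L,\rho,\varepsilon)\le Cd\sqrt M\,\varepsilon^{-9/5}.$$
*For $0<\varepsilon\le c$, the left side is at least $cd\sqrt M$.*

Unlike the unit-weight metric, $\rho$ does not suppress high levels by a factorial. We do not claim that $9/5$ is optimal; the proofs only need an exponent below $2$.

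**Where $4/3$ comes from.** Theorem 3 and Dudley's inequality, applied to each block, give the upper bound $C\sqrt d\sum_jb_j$. This is not sharp, since one path cannot be optimal for all blocks.

Informally, perturbing the velocity by $2^{-j/2}$ within its $n_j$ lowest frequencies gains $A_j\sqrt{dn_j}$ in block $j$ and costs energy $n_j^22^{-j}$. Maximizing the total gain at bounded total energy gives $\sqrt d\,\|a\|_*$. A trade-off of the same kind lies behind the exponent $3/4$ in the matching theorem of Leighton & Shor (1989), as explained by the ellipsoid theorem of Talagrand (2014). Our treatment of the smooth part of a path is modelled on that idea.

## 5. Conclusion

On paths of bounded length, the size of a signature GP is given by one explicit norm of its level variances, and the same norm decides continuity. The first $M$ levels live in a space of dimension about $d^M$, yet at fixed precision they behave like a family with $d\sqrt M$ parameters. We have not optimized constants. Lifts by a static kernel and path-dependent normalizations of the levels change the geometry, and are not covered here.

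---

# Supplementary material

## A. Basic estimates

### A.1. Signatures

If $\|v\|=\|w\|=1$, Jensen's inequality in (2) gives
$$|\Psi_m(v)-\Psi_m(w)|^2\le2-2\langle v,w\rangle^m\le m\|v-w\|^2.\tag{7}$$
For $\mathbf x,\mathbf y\in\mathcal X^1$ we have
$$m!\,|\Phi_m(\mathbf x)-\Phi_m(\mathbf y)|\le\min\{m\|\mathbf x-\mathbf y\|_{bv},\ 2m^2\|\mathbf x-\mathbf y\|_\infty\}.\tag{8}$$
To see this, differentiate $\Phi_m$ along the segment from $\mathbf y$ to $\mathbf x$, which stays in $\mathcal X^1$. The derivative is a sum of $m$ iterated integrals, each with one factor $d(\mathbf x-\mathbf y)$. Taking norms inside and summing gives the first bound. Integrating that factor first bounds each term by $2\|\mathbf x-\mathbf y\|_\infty/(m-1)!$, which gives the second.

For a probability vector $p$, let $[p;v^1,\dots,v^K]$ be the field that runs through $v^1,\dots,v^K$, by affine time changes, on consecutive intervals of lengths $p_1,\dots,p_K$. Its path is the concatenation of the paths $p_k\int_0^\cdot v^k$. Chen's identity reads
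$$\Psi_m([p;v^1,\dots,v^K])=\mathbb E\bigotimes_{k=1}^K\Psi_{N_k}(v^k),\qquad(N_k)\sim\mathrm{Multinomial}(m,p).\tag{9}$$
If two such paths have length at most one, reparametrization and (8) give
$$\big|\Psi_m([p;v^1,\dots,v^K])-\Psi_m([\tilde p;\tilde v^1,\dots,\tilde v^K])\big|\le m\sum_k\|p_kv^k-\tilde p_k\tilde v^k\|.\tag{10}$$

### A.2. Energy

Since $1-2x\le\frac{1-x}{1+x}\le e^{-2x}$ on $[0,1]$, and $\lambda_{N,n}=0$ for $n\ge N$,
$$\max\{0,1-n(n+1)/N\}\le\lambda_{N,n}\le e^{-n(n+1)/N}.\tag{11}$$
Together with (3), this proves (4). For continuously differentiable $g$, Legendre's equation gives
$$\sum_nn(n+1)|\hat g_n|^2=\int_0^1t(1-t)|\dot g|^2\,dt.\tag{12}$$
For a unit field, $T\mapsto\mathcal E_T$ is nondecreasing, concave and 1-Lipschitz, with $\mathcal E_0=0$. In particular,
$$\min\{1,S/T\}\,\mathcal E_T\le\mathcal E_S\le\max\{1,S/T\}\,\mathcal E_T.\tag{13}$$

### A.3. Gaussian processes and nets

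We use the following standard facts about separable centered GPs (Ledoux & Talagrand, 1991; Boucheron et al., 2013).

- *Dudley.* If the increments have standard deviation at most $A\rho$, then $\mathbb E\sup_{\rho(s,t)\le\delta}|X_s-X_t|\le CA\int_0^\delta\sqrt{\log\mathcal N(S,\rho,\varepsilon)}\,d\varepsilon$.
- *Sudakov.* If $n$ variables have pairwise $L^2$ distances at least $\delta$, their maximum has mean at least $c\delta\sqrt{\log n}$.
- *Maxima.* If all variances are at most $s^2$, then $\sup|X|$, when finite, has variance at most $s^2$. For $n\ge2$ variables its mean is at most $Cs\sqrt{\log n}$.

Suppose countably many such suprema $Z_i$ satisfy $\mathbb EZ_i\le C\mu_i$ and $\operatorname{Var}Z_i\le s_i^2$. Bounding the largest deviation by the sum of the deviations gives
$$\mathbb E\sup_iZ_i/\mu_i\le C+\sum_is_i/\mu_i.\tag{14}$$

By volume comparison, a subset of the unit ball of an $n$-dimensional normed space has an $r$-net of size at most $(1+2/r)^n$. An ellipsoid with all semi-axes $s_i\ge r$ has an $r$-net of size at most $\prod_i(3s_i/r)$.

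On the unit ball of $H$, define
$$X_j(v)=\sum_{m\in B_j}a_m\langle G_m,\Psi_m(v)\rangle,\qquad\rho_j(v,w)=\max_{m\in B_j}|\Psi_m(v)-\Psi_m(w)|.$$
The processes $X_j$ are independent and vanish at $0$. The increments of $X_j$ have standard deviation at most $A_j\rho_j$.

## B. Linearization

**Lemma 1.** *Let $g$ be an $\mathbb R^d$-valued polynomial of degree at most $\sqrt N$, and put $e=\int t(1-t)|\dot g|^2$. Let $U_i$ be the order statistics of independent uniform points $\xi_1,\dots,\xi_N$, and put $Y=\sum_i|g(U_i)-\mathbb Eg(U_i)|^2$. Then*
$$\mathbb EY^2\le Ce^2,\qquad\sup_s\mathbb E[Y\mid\xi_1=s]\le Ce.$$

*Proof.* We may assume that $g$ has degree $n\ge1$. The polynomial $h=|\dot g|^2$ is nonnegative and has degree at most $2n-2$. Expanding it in Legendre polynomials and using $|P_r|\le\sqrt{2r+1}$ gives $\sup h\le(2n-1)^2\int h\le4N\int h$. The two end intervals of length $1/(16N)$ therefore carry at most half of $\int h$. Hence
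$$\int|\dot g|^2\le64Ne.\tag{15}$$

Let $F=(g(U_i))_{i\le N}$, so that $Y=|F-\mathbb EF|^2$. By (4) and (12), $\mathbb EY\le e$. Let $F^{j,s}$ be the vector obtained when $\xi_j$ is replaced by $s$, and let $\Delta(t)$ be the length of the gap of the original sample that contains $t$.

The intervals between the old and new order statistics have disjoint interiors and lie between $\xi_j$ and $s$. Each lies in one gap of the original sample. Cauchy–Schwarz on each interval gives
$$|F-F^{j,s}|^2\le\int_{\xi_j\wedge s}^{\xi_j\vee s}\Delta(t)|\dot g(t)|^2\,dt.\tag{16}$$
Since $\mathbb P(\Delta(t)>u)\le2e^{-Nu/2}$, we have $(\mathbb E\Delta(t)^4)^{1/4}\le C/N$. By (15) and (16),
$$\mathbb E[Y\mid\xi_1=s]\le2\mathbb EY+2\mathbb E|F-F^{1,s}|^2\le Ce.$$

Now take independent copies $\xi_j'$, and put $W=\sum_j|F-F^{j,\xi'_j}|^2$. By (16), $W\le\int J(t)\Delta(t)|\dot g(t)|^2dt$, where $J(t)$ counts the indices $j$ for which $t$ lies between $\xi_j$ and $\xi'_j$. This count is binomial with parameters $N$ and $2t(1-t)$, so $(\mathbb EJ(t)^4)^{1/4}\le C(1+Nt(1-t))$. Minkowski's and Hölder's inequalities and (15) give
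$$(\mathbb EW^2)^{1/2}\le C\int\big(t(1-t)+1/N\big)|\dot g|^2\le Ce.$$

Let $Y^{(j)}$ be the value of $Y$ after $\xi_j$ is replaced by $\xi_j'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}Y\le\sum_j\mathbb E(Y-Y^{(j)})_+^2$. Here $(Y-Y^{(j)})_+\le2\sqrt Y\,|F-F^{j,\xi_j'}|$. Thus
$$\mathbb EY^2\le e^2+4\mathbb E[YW]\le e^2+\tfrac12\mathbb EY^2+8\mathbb EW^2,$$
and $\mathbb EY^2\le Ce^2$ follows. ∎

*Proof of Proposition 1.* Write $Q=Q_N(v,w)$, and let $(U_i')$ be an independent copy of $(U_i)$. The variables $\zeta_i=\frac12|v(U_i)-w(U'_i)|^2$ lie in $[0,2]$ and satisfy
$$\langle\Psi_N(v),\Psi_N(w)\rangle=\mathbb E\prod_i(1-\zeta_i),\qquad\sum_i\mathbb E\zeta_i=Q.$$
Telescoping twice and using $|1-\zeta_i|\le1$ gives
$$\Big|\prod_i(1-\zeta_i)-1+\sum_i\zeta_i\Big|\le\sum_{i<k}\zeta_i\zeta_k.$$
This settles $N\le1$. In general we must show that the right side has mean at most $CQ^2$.

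Write $v=g+z$, where $g$ collects the Legendre terms with $n(n+1)\le N$. By (12) and (4),
$$\int t(1-t)|\dot g|^2+N\|z\|^2=\mathcal E_N(v)\le4Q.$$
Split $w=\tilde g+\tilde z$ in the same way. Put
$$Y_i=|g(U_i)-\mathbb Eg(U_i)|^2,\qquad Z_i=|z(U_i)|^2,\qquad R_i=|\mathbb E(g-\tilde g)(U_i)|^2,$$
and define $\tilde Y_i,\tilde Z_i$ from $\tilde g,\tilde z,U_i'$. Then $\zeta_i\le\frac52(Y_i+\tilde Y_i+Z_i+\tilde Z_i+R_i)$.

Each of these five families has expected sum at most $CQ$. For the deterministic family this follows from
$$\sum_iR_i=D_N(g-\tilde g)\le3\big(D_N(v-w)+N\|z\|^2+N\|\tilde z\|^2\big).$$
Products of two independent families therefore contribute at most $CQ^2$. The remaining products are the following three, which we bound using Lemma 1, and their analogues with tildes:
$$\mathbb E\sum_{i\ne k}Y_iY_k\le\mathbb EY^2\le CQ^2,$$
$$\mathbb E\sum_{i\ne k}Y_iZ_k\le N\int|z(s)|^2\,\mathbb E[Y\mid\xi_1=s]\,ds\le CQ^2,$$
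$$\mathbb E\sum_{i\ne k}Z_iZ_k=N(N-1)\|z\|^4\le CQ^2.$$
This completes the proof. ∎

## C. Covering numbers

### C.1. Cutting a path

Fix $T=2^j$ and $0<\eta\le\eta_0:=1/(8C_0)$, and let $v$ be a unit field. For an interval $I$, let $v_I$ be the restriction of $v$ to $I$, with time rescaled to $[0,1]$. The quantity $\mathcal E_{T|I|}(v_I)$ is at most $T|I|$. It is continuous in the right endpoint of $I$, because dilations are continuous in $L^2$.

Starting from $0$, cut whenever this quantity first reaches $\eta$, and stop at $1$. This gives the *$(T,\eta)$-decomposition* $v=[p;v^1,\dots,v^K]$. It has finitely many pieces, and
$$\mathcal E_{Tp_k}(v^k)\le\eta,\quad\text{with equality for }k<K.$$

**Lemma 2.** *There are universal $C_1,c_1>0$ such that $\rho_j(v,0)\le C_1e^{-c_1\eta K}$.*

*Proof.* Let $m\in B_j$ and $k<K$. Put $T_k=Tp_k$, and let $N$ be Poisson with mean $mp_k\in[T_k,2T_k]$. We claim that
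$$\mathbb E|\Psi_N(v^k)|\le1-c\eta.\tag{17}$$

If $T_k\ge1$, then $T_k/2\le N\le4T_k$ with probability at least $c$. On this event, (4) and (13) give $\eta/4\le V_N(v^k)\le4\eta$. Since $Q_N(v^k,v^k)=V_N(v^k)$, Proposition 1 and the choice of $\eta_0$ give $|\Psi_N(v^k)|^2\le1-\eta/8$.

If $T_k<1$, then $\eta=T_k(1-|\hat v^k_0|^2)$. So $|\Psi_1(v^k)|^2=1-\eta/T_k$, while $\mathbb P(N=1)\ge e^{-2}T_k$. This proves (17) in both cases.

Select the $\lfloor(K-1)/2\rfloor$ shortest of the first $K-1$ intervals. Their total length $q$ is at most $1/2$. Compare the law of their counts in (9) with that of independent Poisson counts of the same means. At a configuration with total count $n$, the likelihood ratio is
$$\frac{\mathbb P(\mathrm{Poi}(m(1-q))=m-n)}{\mathbb P(\mathrm{Poi}(m)=m)}\le C,$$
by Stirling's formula. Bound the norms of the other factors in (9) by one. Then (17) gives $|\Psi_m(v)|\le C(1-c\eta)^{\lfloor(K-1)/2\rfloor}$. ∎

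### C.2. One block of levels

**Proposition 2.** *Let $\mathcal U$ be the set of unit fields. For $0<\varepsilon\le1$,*
$$\log\mathcal N(\mathcal U,\rho_j,\varepsilon)\le Cd\,2^{j/2}\varepsilon^{-9/5}.$$

*Proof.* Let $T=2^j$, $\eta\le\eta_0$ and $K_0=\lceil(c_1\eta)^{-1}\log(1/\eta)\rceil$. By Lemma 2, the fields with more than $K_0$ pieces form a set of diameter at most $C\eta$. We assign a code to each remaining field.

*Step 1: the code.* Record $K$. Also record a probability vector $p'$ with $\sum|p_k-p_k'|\le\eta/T$, taken from a net of size at most $(3T/\eta)^K$. By (10), replacing $p$ by $p'$ moves $v$ by at most $2\eta$ in $\rho_j$. Discard the pieces with $p'_k=0$, and put
$$T_k=Tp_k',\qquad\tau_k=1+T_k,\qquad n_k=\lceil\sqrt{\tau_k}\log(1/\eta)\rceil.$$
The energy is 1-Lipschitz in $T$, so $\mathcal E_{T_k}(v^k)\le2\eta$ and $\mathcal E_{\tau_k}(v^k)\le2$.

Write the piece $u=v^k$ as $u_-+u_+$, where $u_-$ contains the Legendre terms of degree at most $n_k$. Then $T_k\|u_+\|^2\le2\eta$. Record this number to accuracy $\eta^2$, and record $u_-$ to accuracy $\eta^2/\sqrt{\tau_k}$ in $H$. The coefficients of $u_-$ lie in the ellipsoid
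$$\sum_{n=0}^{n_k}\min\{(n\vee1)^2,\tau_k\}\,|\hat u_n|^2\le3.$$
By the volume bound, the logarithm of the number of records for this piece is at most
$$C\log(1/\eta)+d\sum_{n=0}^{n_k}\log\Big(C\eta^{-2}\max\Big\{1,\frac{\sqrt{\tau_k}}{n\vee1}\Big\}\Big)\le Cd\sqrt{\tau_k}\log^2(1/\eta).$$
Since $\sum_k\sqrt{\tau_k}\le K+\sqrt{KT}$, the logarithm of the number of codes is at most
$$Cd\big(K_0+\sqrt{K_0T}\big)\log^2(1/\eta)+CK_0\log(T/\eta).\tag{18}$$

*Step 2: two pieces with the same record.* Let $u,\tilde u$ be the $k$-th pieces of two fields with the same code. Let $m\in B_j$, and let $N$ be binomial with parameters $m,p_k'$. Then $\mathbb EN\le2T_k$ and $\mathbb E[N^2\mathbf 1_{N\ge2}]\le2\mathbb E[N(N-1)]\le8T_k^2$. By (4) and (13),
$$\mathbb EV_N(u)\le C\eta,\qquad\mathbb E[V_N(u)^2\mathbf 1_{N\ge2}]\le C\eta^2.\tag{19}$$

By (11) and the inequality $n^2/N+N/\tau_k\ge2n/\sqrt{\tau_k}$,
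$$\mathbb E[N\lambda_{N,n}]\le e^{-2n/\sqrt{\tau_k}}\,\mathbb E[Ne^{N/\tau_k}]\le CT_ke^{-2n/\sqrt{\tau_k}}.$$
The last step uses $\mathbb E[Ne^{sN}]\le2T_ke^s\exp(2T_k(e^s-1))$ at $s=1/\tau_k$. For $n>n_k$, the right side is at most $C\eta T_k$. Hence $\mathbb ED_N(u_+)\le C\eta^2$.

The same estimates hold for $\tilde u$. Since $\|u_--\tilde u_-\|\le2\eta^2/\sqrt{\tau_k}$, we obtain
$$\mathbb ED_N(u-\tilde u)\le C\eta^2.\tag{20}$$

By (3), $V_N(u)=V_N(u_-)+N\|u_+\|^2-D_N(u_+)$. Moreover, $V_N^{1/2}$ is a seminorm, so
$$|V_N(u_-)-V_N(\tilde u_-)|\le\sqrt N\,\|u_--\tilde u_-\|\,\big(V_N(u)^{1/2}+V_N(\tilde u)^{1/2}\big).$$
Cauchy–Schwarz, (19) and the recorded value of $T_k\|u_+\|^2$ now give
$$\mathbb E|V_N(u)-V_N(\tilde u)|\le C\eta^2.\tag{21}$$

Put $\alpha_k=|\Psi_N(u)|^2$, $\tilde\alpha_k=|\Psi_N(\tilde u)|^2$ and $\omega_k=\langle\Psi_N(u),\Psi_N(\tilde u)\rangle$. By Proposition 1, the sum $|\alpha_k-\omega_k|+|\tilde\alpha_k-\omega_k|$ is at most
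$$|V_N(u)-V_N(\tilde u)|+CD_N(u-\tilde u)+C\mathbf 1_{N\ge2}\big(V_N(u)^2+V_N(\tilde u)^2\big).$$
Here the term $D_N(u-\tilde u)^2$ has been absorbed, which is allowed because the bound is trivial when $D_N(u-\tilde u)\ge1$. By (19)–(21), the displayed expression has mean at most $C\eta^2$.

*Step 3: two fields with the same code.* After both length vectors are replaced by $p'$, formula (9) and Jensen's inequality bound the squared distance at level $m$ by
$$\mathbb E\Big[\prod_k\alpha_k+\prod_k\tilde\alpha_k-2\prod_k\omega_k\Big]\le\sum_k\mathbb E\big[|\alpha_k-\omega_k|+|\tilde\alpha_k-\omega_k|\big]\le CK_0\eta^2.$$
The first inequality holds because all factors lie in $[-1,1]$. So the fields with a given code form a set of diameter at most $C\sqrt{\eta\log(1/\eta)}$.

Choose $\eta=c\varepsilon^2/\log(2/\varepsilon)$ with $c$ small. Then all our sets have diameter at most $\varepsilon$, and (18) yields
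$$\log\mathcal N(\mathcal U,\rho_j,\varepsilon)\le Cd\big(\sqrt T\,\varepsilon^{-1}\log^3(2/\varepsilon)+\varepsilon^{-2}\log^4(2T/\varepsilon)\big).$$
If $\varepsilon\ge T^{-2}$, the second term in brackets is at most $T^{2/5}\varepsilon^{-9/5}\log^4(2T^3)$, and the proposition follows.

*Step 4: the case $\varepsilon<T^{-2}$.* The 1-Lipschitz paths starting at $0$ can be covered by $5^{d\lceil1/r\rceil}$ sets of uniform diameter at most $4r$. Indeed, at each multiple of $r$, approximate the position from an $r$-net of the ball of radius $2r$ around the previous approximation. Taking $r=\varepsilon/(32T^2)$ and using (8) gives
$$\log\mathcal N(\mathcal U,\rho_j,\varepsilon)\le CdT^2/\varepsilon\le Cd\sqrt T\,\varepsilon^{-7/4}.\qquad∎$$

Intersecting these covers over all $j\le\log_2M$ proves the upper bound in Theorem 3.

## D. The upper bound in Theorem 1

We consider $0\le j\le\log_2M$ and ignore blocks with $A_j=0$.

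### D.1. A modulus for all blocks

**Lemma 3.** *There is a random variable $\Theta_1$ with $\mathbb E\Theta_1\le C$ such that, for all $j$ and all $v,w$ in the unit ball of $H$,*
$$|X_j(v)-X_j(w)|\le\Theta_1\sqrt d\,b_j\,\rho_j(v,w)^{1/10}.$$

*Proof.* For $\delta\in\{2,1,\frac12,\dots\}$, let $Z_{j,\delta}$ be the supremum of the left side over $\rho_j(v,w)\le\delta$. Proposition 2 and Dudley's inequality give $\mathbb EZ_{j,\delta}\le C\sqrt d\,b_j\delta^{1/10}$. The standard deviation of $Z_{j,\delta}$ is at most $A_j\delta$. Since $\sum_{j,\delta}2^{-j/4}\delta^{9/10}\le C$, the claim follows from (14). ∎

### D.2. Piecewise smooth fields

For $w=[p;w^1,\dots,w^K]$ and $s\ge0$, define the size of the $s$-th frequency band by
$$\beta_s^2=\sum_{k=1}^Kp_k\sum_{2^s\le n+1<2^{s+1}}|\hat w_n^k|^2.$$
Put $\delta_K=\min\{1,\,C_1e^{-c_1\eta_0K}+3\cdot2^{-K}\}$. For an integer $r\ge0$, let $\mathcal W(j,K,r)$ be the set of $w\in H$ with $\|w\|=1$ and $\rho_j(w,0)\le\delta_K$ that have a representation with $K$ pieces of positive length satisfying
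$$\beta_s\le2^{-j/2}\,2^{\,r-s+|r-s|/4}\qquad\text{for all }s\ge0.\tag{22}$$

**Lemma 4.** *There is a random variable $\Theta_2$ with $\mathbb E\Theta_2\le C$ such that, for all $j,K,r$ and all $w\in\mathcal W(j,K,r)$,*
$$|X_j(w)|\le\Theta_2\sqrt{dK}\,\delta_K^{1/3}A_j\,(2^{r/2}+2^{j/8}).$$

*Proof.* Describe $w$ by the unit vectors $q=(\sqrt{p_k})_k\in\mathbb R^K$ and $y=(\sqrt{p_k}\,w^k)_k\in H^K$. Applying (7) with $q$ fixed and (10) with $y$ fixed gives
$$\rho_j(w,\tilde w)\le2^{(j+1)/2}\|y-\tilde y\|+2^{j+1}|q-\tilde q|.$$

Let $\varepsilon\le1$ and $R=r+\lceil\frac43\log_2(1/\varepsilon)\rceil$. By (22), the bands $s>R$ of $y$ have total norm at most $C\varepsilon2^{-j/2}$. A band $s\le R$ has dimension $dK2^s$ and norm at most $2^{5(R-s)/4}\varepsilon2^{-j/2}$. Cover it to accuracy $2^{s-R}\varepsilon2^{-j/2}$, and cover $q$ to accuracy $\varepsilon2^{-j}$.

The resulting sets have $\rho_j$-diameter at most $C\varepsilon$. The logarithm of their number is at most
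$$CdK\sum_{s\le R}2^s(R-s+1)+K\log(3\cdot2^j/\varepsilon)\le CdK(2^r+j)\,\varepsilon^{-4/3}.$$

Adjoin the point $0$ and apply Dudley's inequality at radius $\delta_K$. The supremum of $|X_j|$ over $\mathcal W(j,K,r)$ has mean at most $C\sqrt{dK}\,\delta_K^{1/3}A_j(2^{r/2}+2^{j/8})$. Its standard deviation is at most $A_j\delta_K$. Since
$$\sum_{j,K,r}\delta_K^{2/3}(2^{r/2}+2^{j/8})^{-1}\le C,$$
the claim follows from (14). ∎

### D.3. Summing the blocks

Fix a unit field $v$. Let $\mathcal J_K$ be the set of $j$ for which the $(2^j,\eta_0)$-decomposition of $v$ has $K$ pieces. We show that
$$\sum_{j\in\mathcal J_K}|X_j(v)|\le C(\Theta_1+\Theta_2)\,Ke^{-cK}\sqrt d\,\|a\|_*.\tag{23}$$
The right side does not depend on $v$. Summing over $K$ and taking expectations then proves the upper bound in (6).

Assume that $\mathcal J_K$ is nonempty, and let $j^*$ be its largest element.

*Blocks close to $j^*$.* Lemmas 2 and 3 give $|X_j(v)|\le C\Theta_1\sqrt d\,b_je^{-cK}$ for $j\in\mathcal J_K$. Since $b_j\le\|a\|_*$, the at most $4K$ indices $j>j^*-4K$ contribute no more than the right side of (23). Call the set of remaining indices $\mathcal J'$. We may assume it is nonempty, so $j^*\ge4K$.

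*Removing the rough part.* Take the $(2^{j^*},\eta_0)$-decomposition $v=[p;v^1,\dots,v^K]$. Let $g^k$ collect the Legendre terms of $v^k$ with $n(n+1)\le2^{j^*}p_k$, and put $g=[p;g^1,\dots,g^K]$. Each piece has energy at most one, so
$$\|v-g\|^2\le K2^{-j^*}\le\tfrac14,\qquad\sum_nn(n+1)|\hat g^k_n|^2\le1.\tag{24}$$
Let $w=g/\|g\|$. Then $\|v-w\|\le2\|v-g\|$. For $j\in\mathcal J'$, (7) gives
$$\rho_j(v,w)\le3\sqrt K\,2^{-(j^*-j)/2}\le3\cdot2^{-(j^*-j)/4}.$$
Together with Lemma 2, this shows $\rho_j(w,0)\le\delta_K$. Together with Lemma 3, it shows
$$\sum_{j\in\mathcal J'}|X_j(v)-X_j(w)|\le C\Theta_1e^{-cK}\sqrt d\,\|a\|_*.$$

*The smooth part.* By (24), the bands of $w$ satisfy $\sum_s4^s\beta_s^2\le C$. We majorize them by a frequency envelope, a device from Tao (2001):
$$h_r=\max_{s\ge0}2^{-|r-s|/4}\,2^s\beta_s,\qquad\sum_{r\ge0}h_r^2\le C.$$
Let $r_j$ be the least $r\ge0$ with $2^{-r}h_r\le2^{-j/2}$. Then (22) holds with $r=r_j$, so $w\in\mathcal W(j,K,r_j)$ for every $j\in\mathcal J'$.

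If $r_j=r\ge1$, minimality gives $4^r2^{-j}<4h_{r-1}^2$. Summing a geometric series in $j$ for each value of $r$ yields
$$\sum_j4^{r_j}2^{-j}\le2+8\sum_rh_r^2\le C.$$
By Hölder's inequality with exponents $4/3$ and $4$,
$$\sum_jA_j(2^{r_j/2}+2^{j/8})=\sum_jb_j\big((4^{r_j}2^{-j})^{1/4}+2^{-j/8}\big)\le C\|a\|_*.$$
Lemma 4 now bounds $\sum_{j\in\mathcal J'}|X_j(w)|$ by $C\Theta_2\sqrt{dK}\,\delta_K^{1/3}\|a\|_*$. This proves (23). ∎

## E. The lower bounds

For $\theta:[0,1]\to\mathbb R^{d-1}$ with $\|\theta\|_\infty\le\frac12$, consider the unit field $v_\theta=(\sqrt{1-|\theta|^2},\theta)$. Pointwise,
$$|\theta-\tilde\theta|\le|v_\theta-v_{\tilde\theta}|\le2|\theta-\tilde\theta|.$$

**Lemma 5.** *There is a universal $\varepsilon_0\in(0,\frac1{16}]$ with the following property. Let $\theta,\tilde\theta$ be smooth and bounded by $\frac12$, with derivatives of $L^2$ norm at most $\varepsilon_0/4$. If $\varepsilon_0\le2^{j/2}\|\theta-\tilde\theta\|\le4\varepsilon_0$, then*
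$$|\Psi_m(v_\theta)-\Psi_m(v_{\tilde\theta})|\ge\varepsilon_0/2\qquad\text{for all }m\in B_j.$$

*Proof.* By (4) and (12), the form $V_m$ is at most $\varepsilon_0^2/4$ at each of $v_\theta$, $v_{\tilde\theta}$ and $v_\theta-v_{\tilde\theta}$. By (3), the number $D=D_m(v_\theta-v_{\tilde\theta})$ therefore lies between $\frac34\varepsilon_0^2$ and $128\varepsilon_0^2$.

Expand the squared distance and apply Proposition 1 to its three inner products. The first-order terms add up to $D$, so the squared distance is at least $\frac34\varepsilon_0^2-C\varepsilon_0^4$. Take $\varepsilon_0$ small. ∎

**The family of paths.** Assume $\|a\|_*>0$. Choose $\gamma_j\ge0$ proportional to $b_j^{2/3}$, with $\sum\gamma_j^2=1$. Then $\sum_j\sqrt{\gamma_j}\,b_j=\|a\|_*$.

Let $\kappa>0$ be small and let $R$ be a large integer; both will be universal. Some residue class $\mathcal J$ modulo $R$ in $\{0,\dots,\lfloor\log_2M\rfloor\}$ satisfies
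$$\sum_{j\in\mathcal J}\sqrt{\gamma_j}\,b_j\ge\|a\|_*/R.\tag{25}$$

For $j\in\mathcal J$, put $n_j=\lfloor\kappa\gamma_j2^{j/2}\rfloor$. The $\mathbb R^{d-1}$-valued combinations of $\cos(\pi nt)$, $0\le n\le n_j$, form a space of dimension
$$\nu_j=(d-1)(n_j+1)\ge\tfrac12d\kappa\gamma_j2^{j/2}.\tag{26}$$
By volume comparison, its $L^2$ ball of radius $2\varepsilon_02^{-j/2}$ contains a set $\mathcal F_j$ of $2^{\nu_j}$ points at mutual distance at least $\varepsilon_02^{-j/2}$.

Let $\theta$ be a sum of functions $\phi_j\in\mathcal F_j$ over any subset of $\mathcal J$. Then $\|\theta\|\le7\varepsilon_0$. The derivatives $\dot\phi_j$ vanish at both endpoints, so integration by parts gives
$$\|\dot\theta\|^2\le2\sum_{j\le k}\|\ddot\phi_j\|\,\|\phi_k\|\le C\kappa^2\varepsilon_0^2\sum_{j\le k}\gamma_j^22^{-(k-j)/2}\le C\kappa^2\varepsilon_0^2.\tag{27}$$
For small $\kappa$ we thus have $\|\dot\theta\|\le\varepsilon_0/4$ and $\|\theta\|_\infty\le\|\theta\|+\|\dot\theta\|\le\frac12$.

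Given a choice of $\phi_j$ for every $j\in\mathcal J$, put $\theta_j=\sum_{i\in\mathcal J,\,i\le j}\phi_i$. Let $\theta^\circ$ be the full sum, averaged over each of $l$ equal subintervals. The field $v_{\theta^\circ}$ defines a path with $l$ segments and strictly increasing first coordinate. Only finitely many such paths arise.

By (27) and Poincaré's inequality, averaging changes the full sum by at most $C\kappa\varepsilon_0/l$ in $L^2$. Also $l\ge2^{j/2}$, and the terms after $\phi_j$ have total norm at most $C\varepsilon_02^{-(j+R)/2}$. So (7) gives
$$\rho_j(v_{\theta^\circ},v_{\theta_j})\le C\varepsilon_0(\kappa+2^{-R/2}),\qquad j\in\mathcal J.\tag{28}$$

**Choosing a path.** Go through $\mathcal J$ in increasing order. At step $j$, choose $\phi_j\in\mathcal F_j$ to maximize $X_j(v_{\theta_j})$, breaking ties by a fixed rule.

Fix $j\in\mathcal J$ and condition on all blocks other than $X_j$. The earlier choices are then fixed. Lemma 5 and Sudakov's inequality give
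$$\mathbb EX_j(v_{\theta_j})\ge c\varepsilon_0A_j\sqrt{\nu_j}.$$
Under the same conditioning, the later choices are a deterministic function of $\phi_j$, and hence so is $\theta^\circ$. Thus $X_j(v_{\theta^\circ})-X_j(v_{\theta_j})$ is one of $2^{\nu_j}$ fixed centered Gaussian variables. By (28),
$$\mathbb E|X_j(v_{\theta^\circ})-X_j(v_{\theta_j})|\le C\varepsilon_0(\kappa+2^{-R/2})A_j\sqrt{\nu_j}.$$
Fix $\kappa$ and $R$ so that this is at most half of the preceding lower bound.

The blocks outside $\mathcal J$ are independent of $\theta^\circ$ and contribute mean zero. By (25) and (26),
$$\mathbb E\sum_jX_j(v_{\theta^\circ})\ge c\sum_{j\in\mathcal J}A_j\sqrt{\nu_j}\ge c\sqrt d\,\|a\|_*.$$
This completes the proof of Theorem 1. ∎

For Theorem 3, use the single block $j=\lfloor\log_2M\rfloor$ with $\gamma_j=1$. By Lemma 5, the $2^{\nu_j}$ fields $v_\phi$ with $\phi\in\mathcal F_j$ are $\varepsilon_0/2$-separated at level $2^j$. Since $\nu_j\ge cd\sqrt M$, the lower bound follows. ∎

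## F. Untruncated covariances and examples

*Proof of Theorem 2.* Suppose $\|a\|_*<\infty$. Then $\|(a_m\mathbf 1_{m>M})_m\|_*\to0$ as $M\to\infty$. By Theorem 1, the partial sums of (1) are Cauchy in mean for the uniform norm on $\mathcal X^L$. Their summands are independent and symmetric, and lie in a separable space of bounded functions. For such series, convergence in probability implies almost sure convergence (the Itô–Nisio theorem; see Ledoux & Talagrand, 1991). The bounds (6) pass to the limit.

Each partial sum is Lipschitz for the supremum norm by (8). It is Lipschitz for $d_k$ because $\sigma_m|\Phi_m(\mathbf x)-\Phi_m(\mathbf y)|\le d_k(\mathbf x,\mathbf y)$. The uniform limit is therefore uniformly continuous in both senses.

Now suppose $\|a\|_*=\infty$. Let $\mathcal D$ be the union over $M$ of the finite sets given by Theorem 1. Conditioning on the first $M$ levels and using Jensen's inequality gives
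$$\mathbb E\sup_{\mathcal D}|f|\ge c\sqrt d\,\|(a_m\mathbf 1_{m\le M})_m\|_*\longrightarrow\infty.$$
Each level is bounded on $\mathcal X^L$, so boundedness of $f$ on $\mathcal D$ is a tail event and has probability zero or one. An almost surely bounded GP on a countable set has an integrable supremum (Fernique's theorem; see Ledoux & Talagrand, 1991). Hence the probability is zero. ∎

**The standard kernel.** Let $\sigma_m\equiv1$ and $L\ge1$. Then $a_m=e^L\pi_m$, where $\pi_m$ are the Poisson probabilities with mean $L$. We have $\pi_m\le CL^{-1/2}$, and Markov's inequality gives $\sum_{m\ge2^j}\pi_m\le\min\{1,L2^{-j}\}$. Hence
$$b_j^2\le Ce^{2L}\min\{(2^j/L)^{1/2},(L/2^j)^{1/2}\}.$$
This gives $\|a\|_*\le Ce^L$. The bound on $\pi_m$ also gives $\sum a_m^2\le CL^{-1/2}e^{2L}$.

Conversely, Stirling's formula gives $\pi_m\ge cL^{-1/2}$ for $L\le m\le L+\sqrt L$. Thus $\|a\|_*^2\ge\sum_jb_j^2\ge ce^{2L}$ and $\sum a_m^2\ge cL^{-1/2}e^{2L}$.

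**Short sequences.** A path in $\mathcal X^1$ with $l$ segments is given by increments $y_1,\dots,y_l$ with $\sum|y_k|\le1$. By (8), its rescaled level $m$ is $m$-Lipschitz for this norm on $\mathbb R^{dl}$. The log-covering number at scale $\varepsilon\le1$ is therefore at most $dl\log(Cm/\varepsilon)$. Dudley's inequality gives the bound $C\sqrt{dl\log(2m)}$ stated in Section 3.
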